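# HARMONIC AVERAGING OF DESCENT STEPS FOR MONOTONE EQUILIBRIUM PROBLEMS, AND THE EXPLICIT MIXED RESOLVENT WITHOUT A STEP-SIZE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent steps, the basic tool of convex minimization, can cycle or spiral outwards on a monotone equilibrium problem. We study one fixed remedy: average all earlier steps, giving the weight $1/m$ to the step computed $m$ iterations ago. For a uniformly continuous monotone operator on a bounded closed convex subset of a superreflexive Banach space, we prove that every rule with sufficient descent then drives the mean gap to zero. We determine exactly which nonincreasing weights force the mean descent to vanish. We also show that reflexivity alone is not enough, and that the resulting bound $O(1/\log n)$ for Lipschitz operators in Hilbert spaces is optimal among all averaging rules. The theorem applies to the explicit mixed resolvent of a generalized mixed equilibrium problem, with no condition linking the operator to the Bregman kernel. In Hilbert spaces, an anchored version converges strongly for every solvable problem with a Lipschitz monotone operator and for every step size, also on unbounded sets.

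**Keywords:** Bregman distance; explicit mixed resolvent; generalized mixed equilibrium problem; harmonic means; superreflexive Banach spaces

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Given $f:\Omega\times\Omega\to\mathbb R$, $\varphi:\Omega\to\mathbb R$ and $\psi:\Omega\to X^*$, put
$$F(u,v)=f(u,v)+\varphi(v)-\varphi(u)+\langle\psi(u),v-u\rangle. \tag{1.1}$$
The *generalized mixed equilibrium problem* asks for $p\in\Omega$ with $F(p,x)\ge0$ for all $x\in\Omega$. Its solution set is written $GMEP(f,\varphi,\psi)$.

In 2016, Darvish associated with this problem and a convex kernel $g$ the map $u\mapsto v=R_\psi u$, where $v\in\Omega$ satisfies
$$f(v,x)+\varphi(x)-\varphi(v)+\langle\psi(u)+\nabla g(v)-\nabla g(u),x-v\rangle\ge0\quad\text{for all }x\in\Omega. \tag{1.2}$$
We call $R_\psi$ the *explicit mixed resolvent*. It is a forward–backward step, and any step size can be absorbed into $f,\varphi,\psi$. In 2021, Hieu pointed out that (1.2) has no meaning for $u\notin\Omega$. Following Ni and Wen (2018), he replaced $\psi(u)$ by $\psi(v)$ and proved the strong convergence of a hybrid iteration built on the resulting map $\mathrm{Res}^g_{f,\varphi,\psi}$. This correction has a price, since each step is now implicit in $\psi$. It is therefore natural to ask whether (1.2) is enough by itself, if it is evaluated only at convex combinations of points already computed. Such combinations always lie in $\Omega$.

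The difficulty is that $R_\psi$ need not be quasi-nonexpansive, and the usual relaxation of Mann (1953) may fail for every choice of parameters (Example 2.8). The known remedies control the step. Bruck (1977) and Passty (1979) let it tend to zero. Tseng (2000) used a small or backtracked step and a second evaluation of $\psi$. Bùi and Combettes (2020) and Giselsson (2021) added a projection and required a monotone kernel, which here is $\nabla g-\psi$. Bùi and Combettes (2021) assumed a cocoercivity-type inequality relative to $g$. A similar difficulty occurs in games. Averaged best replies solve zero-sum games (Robinson, 1951), whereas dynamics that merely improve payoffs can cycle in monotone games (Hofbauer & Sandholm, 2009).

In this paper, we answer the question affirmatively by means of the rule
$$u_k=\frac1{H_k}\sum_{m=1}^k\frac{v_{k-m}}m,\qquad H_k=\sum_{m=1}^k\frac1m, \tag{1.3}$$
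where $v_k$ is the step computed at $u_k$. The main estimate, Theorem 2.1, concerns bounded sets in superreflexive spaces. It does not ask how $v_k$ was obtained, only that $v_k$ improves on the points near $u_k$. For uniformly continuous $\psi$, it gives convergence in mean for every rule with sufficient descent (Corollary 2.2) and for $v_k=R_\psi u_k$ (Theorem 2.3). Theorem 2.5 gives strong convergence of an anchored version in Hilbert spaces for Lipschitz $\psi$, and Theorem 2.6 shows that Theorem 2.1 is sharp. To the best of our knowledge, no fixed averaging rule was known to have these properties.

The proof shows that the backward-looking average (1.3) is close to a time-symmetric one, on which monotonicity can be used directly. Several ingredients have known origins. The symmetrization is related to the multiplier inequalities of Zames and Falb (1968); see also Safonov and Kulkarni (2000). The comparison of moving averages with dyadic martingales follows Jones et al. (1998). The stabilizing effect of long memory is known for linear fractional equations (Matignon, 1996). Our lower bounds use triangular systems as in Kwapień and Pełczyński (1970) and James (1972).

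We now collect the notions and facts needed below. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A uniformly continuous map on a convex set has such a modulus of continuity, so it is bounded on bounded sets.

A *forcing function* is a nondecreasing $\sigma:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. If $0\le t_k\le M$, then $t_k\le\varepsilon+M\sigma(t_k)/\sigma(\varepsilon)$ for every $\varepsilon>0$. Hence
$$\frac1n\sum_{k<n}\sigma(t_k)\to0\quad\Longrightarrow\quad\frac1n\sum_{k<n}t_k\to0. \tag{1.4}$$
A map $h:\Omega\to X^*$ is *uniformly monotone* if $\langle h(u)-h(v),u-v\rangle\ge\sigma(\|u-v\|)$ for some forcing function $\sigma$.

Throughout, $\varphi$ is convex and lower semicontinuous, $\psi$ is continuous and monotone, and $f$ satisfies the following for all $u,v,w\in\Omega$:

- (C1) $f(u,u)=0$.
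- (C2) $f(u,v)+f(v,u)\le0$.
- (C3) $\limsup_{t\downarrow0}f(u+t(w-u),v)\le f(u,v)$.
- (C4) $f(u,\cdot)$ is convex and lower semicontinuous.

The bifunction (1.1) then satisfies (C1)–(C4) as well.

**Lemma 1.1** (Blum & Oettli, 1994; Combettes & Hirstoaga, 2005). *Let $F$ satisfy (C1)–(C4).*

1. *A point $p\in\Omega$ solves the equilibrium problem for $F$ if and only if $F(x,p)\le0$ for all $x\in\Omega$. In particular, the solution set is closed and convex.*
2. *If $\Omega$ is bounded, a solution exists.*
3. *If $X$ is a Hilbert space, $\theta>0$ and $z\in X$, the problem for $F(u,v)+\theta\langle u-z,v-u\rangle$ has exactly one solution.*

For bounded $\Omega$, we use kernels with the following property.

**(G)** The function $g:X\to\mathbb R$ is convex and Gâteaux differentiable, and $\nabla g$ is uniformly continuous and uniformly monotone on $\Omega$.

This covers the usual kernels, which are bounded, uniformly Fréchet differentiable and totally convex on bounded sets; see Hieu (2021, Section 1). The existence of such a kernel already forces $X$ to be *superreflexive*, that is, to admit an equivalent uniformly convex norm (Borwein et al., 2009). For a nonempty closed convex set $\mathcal F\subset\Omega$, the Bregman projection $P^g_{\mathcal F}(z)$ is the unique $p\in\mathcal F$ such that $\langle\nabla g(z)-\nabla g(p),x-p\rangle\le0$ for all $x\in\mathcal F$.

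**Lemma 1.2.** *Suppose that $\Omega$ is bounded and (G) holds, or that $X$ is a Hilbert space and $g=\frac12\|\cdot\|^2$. Then $R_\psi:\Omega\to\Omega$ is well defined, and its fixed point set is $GMEP(f,\varphi,\psi)$. For $u,x\in\Omega$, $v=R_\psi u$ and any solution $p$,*
$$F(x,v)\le\langle\psi(u)-\psi(x)+\nabla g(v)-\nabla g(u),x-v\rangle, \tag{1.5}$$
$$F(v,x)\ge\langle\psi(v)-\psi(u)+\nabla g(u)-\nabla g(v),x-v\rangle, \tag{1.6}$$
$$\langle\psi(v)-\psi(p),v-p\rangle\le-F(v,p). \tag{1.7}$$

*Proof.* Lemma 1.1 gives a solution of (1.2), and it is unique because $\nabla g$ is strictly monotone. Setting $v=u$ in (1.2) identifies the fixed points. Inequality (1.6) restates (1.2), and (1.5) follows from (1.2) and (C2). Finally, $F(v,p)+F(p,v)\le-\langle\psi(v)-\psi(p),v-p\rangle$ and $F(p,v)\ge0$. □

**Lemma 1.3** (Pisier, 1975). *If $X$ is superreflexive, there are $q\in[2,\infty)$ and $C_X$ such that every finite $X$-valued martingale $Y_0,\dots,Y_J$ satisfies*
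$$\|Y_0\|_{L^q}^q+\sum_{i=1}^J\|Y_i-Y_{i-1}\|_{L^q}^q\le C_X^q\|Y_J\|_{L^q}^q.$$

**Lemma 1.4** (Hilbert's inequalities; Hardy et al., 1952). *The matrices $(1/(j+k-1))_{j,k\ge1}$ and $(1/(k-j))_{j\ne k}$, the latter with zero diagonal, have norm at most $\pi$ on $\ell_2$. The same holds for sequences with values in a Hilbert space.*

**Definition 1.5.** A *weight sequence* is a sequence $a_1\ge a_2\ge\dots\ge0$ with $a_1>0$. Put
$$A_0=0,\qquad A_n=\sum_{m=1}^na_m,\qquad\eta_n=\frac{\max_{m\le n}ma_m}{A_n}\le1.$$
The *(Nörlund) means* of $\{v_k\}_{k\ge0}\subset\Omega$ are an arbitrary $u_0\in\Omega$ and the points
$$u_k=\frac1{A_k}\sum_{m=1}^ka_mv_{k-m},\qquad k\ge1. \tag{1.8}$$

The harmonic weights $a_m=1/m$ give (1.3) and $\eta_n=1/H_n$. Among the powers $a_m=m^{-s}$ with $s\ge0$, only $s=1$ gives $\eta_n\to0$.

## 2. Main results

The first theorem says that no sequence can keep improving on its own harmonic means.

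**Theorem 2.1.** *For every superreflexive Banach space $X$ there are $C>0$ and $\gamma\in(0,1]$ with the following property. Let $\Omega\subset X$ be convex with diameter $D<\infty$. Let $F:\Omega\times\Omega\to\mathbb R$ satisfy (C1) and (C2) and be convex in its second variable. Let $\{u_k\}$ be the means (1.8) of a sequence $\{v_k\}\subset\Omega$. Suppose that, for some modulus $\omega$ and numbers $\rho_k\ge0$,*
$$F(x,v_k)\le-\rho_k+\omega(\|x-u_k\|)\quad\text{for all }x\in\Omega,\ k\ge0. \tag{2.1}$$
*Then*
$$\frac1n\sum_{k<n}\rho_k\le2\,\omega\big(CD\eta_n^{\gamma}\big)\quad\text{for all }n\ge1. \tag{2.2}$$
*If $X$ is a Hilbert space, one can take $\gamma=1$ and an absolute constant $C$.*

*Proof.* Let $N=2^J$ with $J\ge0$. We regard sequences as functions on $\{0,\dots,N-1\}$, extended by zero outside this set. We write $\mathbb E$ for the average over this set and put $\|v\|_2=(\mathbb E\|v\|^2)^{1/2}$.

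For $0\le j\le J$, let $E_j$ replace a function by its average on each dyadic block of length $2^j$. Put $\Delta_i=E_i-E_{i+1}$ for $i<J$ and $\Delta_J=E_J$. Thus $E_j=\sum_{i\ge j}\Delta_i$, and $E_0$ is the identity. Define
$$(M_mv)_k=\frac1m\sum_{l=1}^mv_{k-l},\qquad(Kv)_k=\frac1{A_N}\sum_{m=1}^ka_mv_{k-m}.$$
Summation by parts gives $K=\sum_{m=1}^N\lambda_mM_m$, where $\lambda_m=m(a_m-a_{m+1})/A_N$ for $m<N$ and $\lambda_N=Na_N/A_N$. These numbers are nonnegative and sum to one. Set
$$\mu_j=\sum_{2^j\le m<2^{j+1},\ m\le N}\lambda_m,\qquad Q=\sum_{j=0}^J\mu_jE_j.$$
Then $\sum_j\mu_j=1$ and $\mu_j\le2^{j+1}a_{2^j}/A_N\le2\eta_N$. The rest of the proof has four steps.

**Step 1.** *Every $\Omega$-valued function $v$ satisfies*
$$\mathbb E\,F(Qv,v)\ge0. \tag{2.3}$$
*This step does not use the boundedness of $\Omega$.*

Put $x=Qv$ and $s_i=\mu_0+\dots+\mu_i$, and let $r$ be the first index with $s_r>0$. Then $x$ takes values in $\Omega$, and
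$$x=\sum_{i\ge r}s_i\Delta_iv,\qquad x-E_jx=\sum_{r\le i<j}s_i\Delta_iv.$$
Let $c_j=1/s_{j-1}-1/s_j\ge0$ for $r<j\le J$. Since $1+\sum_{j>i}c_j=1/s_i$ for $i\ge r$, we obtain $x+\sum_{j>r}c_j(x-E_jx)=E_rv$. Equivalently,
$$x=s_r\Big(E_rv+\sum_{j>r}c_jE_jx\Big).$$
The right side is a convex combination. By (C1) and convexity, at every index,
$$0\le F(x,E_rv)+\sum_{j>r}c_jF(x,E_jx). \tag{2.4}$$
On each dyadic block $I$ of length $2^j$, convexity and (C2) give
$$\sum_{k\in I}F(x_k,(E_jx)_k)\le2^{-j}\sum_{k,l\in I}F(x_k,x_l)\le0.$$
Moreover, $x$ is constant on the blocks of length $2^r$, so $\mathbb EF(x,E_rv)\le\mathbb EF(x,v)$. Averaging (2.4) proves (2.3).

**Step 2.** *If $2^j\le m<2^{j+1}$ and $m\le N$, then every $X$-valued $v$ satisfies*
$$\|(M_m-E_j)\Delta_iv\|_2\le4\cdot2^{-|i-j|/2}\|\Delta_iv\|_2. \tag{2.5}$$

Write $d=\Delta_iv$. The case $i=j$ is clear, because $M_m$ and $E_j$ are contractions.

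Let $i<j$. Then $E_jd=0$, and $d$ has sum zero on every dyadic block of length $2^{i+1}$. Only the two incomplete blocks at the ends of a window contribute to $M_md$. Each has fewer than $2^{i+1}$ points, so Minkowski's inequality gives
$$\|M_md\|_2\le\frac{2^{i+2}}m\|d\|_2\le4\cdot2^{i-j}\|d\|_2.$$

Let $i>j$. Then $E_jd=d$, and $d$ has a constant value $d^{(b)}$ on the $b$-th block of length $2^i>m$. Put $d^{(-1)}=0$. The function $M_md-d$ vanishes except at the first $m$ points of each block, where its norm is at most $\|d^{(b)}-d^{(b-1)}\|$. Therefore
$$\|M_md-d\|_2^2\le4m2^{-i}\|d\|_2^2\le8\cdot2^{j-i}\|d\|_2^2.$$

**Step 3.** *With $q$ and $C_X$ as in Lemma 1.3,*
$$\|(K-Q)v\|_2\le48\,C_X\,\eta_N^{1/q}\max_k\|v_k\|. \tag{2.6}$$
*If $X$ is a Hilbert space, then*
$$\|(K-Q)v\|_2\le1152\,\eta_N\|v\|_2. \tag{2.7}$$

Put $\beta_i=4\sum_j\mu_j2^{-|i-j|/2}$. By (2.5),
$$\|(K-Q)v\|_2\le\sum_i\beta_i\|\Delta_iv\|_2.$$
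Since $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$, we have $\beta_i\le48\eta_N$ and $\sum_i\beta_i\le24$. Hence the norm of $(\beta_i)$ in $\ell_{q/(q-1)}$ is at most $48\eta_N^{1/q}$. Hölder's inequality and Lemma 1.3, applied to the martingale $E_Jv,\dots,E_0v$, give (2.6).

Now let $X$ be a Hilbert space, so that the $\Delta_i$ are mutually orthogonal projections. The reflection $k\mapsto N-1-k$ commutes with each $E_j$ and conjugates $M_m$ to its adjoint. Thus (2.5) also holds for $M_m^*$. The geometric mean of the two bounds gives
$$\|\Delta_l(M_m-E_j)\Delta_i\|\le4\cdot2^{-|i-j|/4}\,2^{-|l-j|/4}.$$
Since $\sum_{t\in\mathbb Z}2^{-|t|/4}<12$, the Cauchy–Schwarz and Young inequalities yield
$$|\mathbb E\langle(K-Q)v,w\rangle|\le8\eta_N\sum_j\Big(\sum_i2^{-\frac{|i-j|}4}\|\Delta_iv\|_2\Big)\Big(\sum_l2^{-\frac{|l-j|}4}\|\Delta_lw\|_2\Big)\le1152\,\eta_N\|v\|_2\|w\|_2.$$
This proves (2.7).

**Step 4.** *Inequality (2.2) holds.*

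After a translation, $0\in\Omega$, so every point of $\Omega$ has norm at most $D$. Choose $N=2^J$ with $n\le N<2n$. As the weights are nonincreasing, $\eta_N\le2\eta_n$. Since $(Kv)_k=(A_k/A_N)u_k$,
$$\mathbb E\|u-Kv\|\le\frac D{NA_N}\sum_{k<N}(A_N-A_k)=\frac D{NA_N}\sum_{m=1}^Nma_m\le D\eta_N.$$
Together with Step 3, this gives $\mathbb E\|Qv-u\|\le CD\eta_n^\gamma$, where $\gamma=1/q$ in general and $\gamma=1$ in Hilbert spaces. Take $x=(Qv)_k$ in (2.1) and average over $k$. By (2.3) and the concavity of $\omega$,
$$\mathbb E\rho\le\omega(\mathbb E\|Qv-u\|)\le\omega(CD\eta_n^\gamma).$$
Finally, $\frac1n\sum_{k<n}\rho_k\le2\,\mathbb E\rho$ because $\rho_k\ge0$. □

For a variational inequality, let $G(u)=\sup_{y\in\Omega}\langle\psi(u),u-y\rangle$ be the gap function. In the next result, the steps $v_k$ may be chosen by any procedure, which may be discontinuous and may change with $k$.

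**Corollary 2.2.** *Let $X$ be superreflexive, $\Omega$ bounded, and $\psi$ uniformly continuous and monotone. Let $\{u_k\}$ be the means of $\{v_k\}\subset\Omega$ for weights with $\eta_n\to0$. Suppose that*
$$\langle\psi(u_k),u_k-v_k\rangle\ge\sigma(G(u_k))\quad\text{for all }k,$$
*where $\sigma$ is a forcing function. Then $\frac1n\sum_{k<n}G(u_k)\to0$, and every weak cluster point of $\frac1n\sum_{k<n}u_k$ belongs to $GMEP(0,0,\psi)$.*

*Proof.* Let $\omega_\psi$ be a modulus of continuity of $\psi$, and take $F(x,y)=\langle\psi(x),y-x\rangle$. Condition (2.1) holds with $\rho_k=\sigma(G(u_k))$ and $\omega(t)=D\omega_\psi(t)+t\sup_\Omega\|\psi\|$. The first claim follows from Theorem 2.1 and (1.4). The second follows from $F(x,u_k)\le G(u_k)$ and Lemma 1.1(1). □

We turn to the explicit mixed resolvent. No relation between $\psi$ and $g$ is assumed.

**Theorem 2.3.** *Let $X$ be superreflexive, let $\Omega$ be bounded, let $g$ satisfy (G), and let $\psi$ be uniformly continuous and monotone. Take weights with $\eta_n\to0$, for instance $a_m=1/m$. Starting from $u_0\in\Omega$, define*
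$$v_k=R_\psi u_k,\qquad u_k=\frac1{A_k}\sum_{m=1}^ka_mv_{k-m}\ \ (k\ge1),\qquad\bar v_n=\frac1n\sum_{k<n}v_k. \tag{2.8}$$
*Then the following hold.*

1. *$\frac1n\sum_{k<n}\|u_k-R_\psi u_k\|\to0$.*
2. *$\sup_{x\in\Omega}F(x,\bar v_n)\to0$ and $\|\bar v_n-R_\psi\bar v_n\|\to0$. Every weak cluster point of $\{\bar v_n\}$ lies in $GMEP(f,\varphi,\psi)$.*
3. *If $\psi$ is uniformly monotone, then $\{\bar v_n\}$ converges strongly to the unique solution.*

*Proof.* Let $D$ be the diameter of $\Omega$, and let $\omega_0$ be a common modulus of continuity of $\psi$ and $\nabla g$ on $\Omega$. Put
$$\rho(u)=\langle\nabla g(R_\psi u)-\nabla g(u),R_\psi u-u\rangle,\qquad\omega(t)=D\omega_0(t)+\omega_0(D)t.$$
By (1.5),
$$F(x,R_\psi u)\le-\rho(u)+\omega(\|x-u\|)\quad\text{for all }x,u\in\Omega. \tag{2.9}$$
Theorem 2.1 shows that the averages of $\rho(u_k)$ tend to zero. The uniform monotonicity of $\nabla g$ and (1.4) give (1).

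Put $\varepsilon_n=2D\,\omega_0\big(\frac1n\sum_{k<n}\|u_k-v_k\|\big)$, so that $\varepsilon_n\to0$. By convexity, (C2) and (1.6),
$$F(x,\bar v_n)\le-\frac1n\sum_{k<n}F(v_k,x)\le\varepsilon_n\quad\text{for all }x\in\Omega. \tag{2.10}$$
Thus $0\le\sup_xF(x,\bar v_n)\le\varepsilon_n$. Since $F(x,\cdot)$ is weakly lower semicontinuous, Lemma 1.1(1) shows that every weak cluster point is a solution.

For $t\in(0,1)$, take $x=(1-t)\bar v_n+tR_\psi\bar v_n$. By (2.9) and (2.10),
$$0=F(x,x)\le\varepsilon_n+t\big(-\rho(\bar v_n)+\omega(tD)\big).$$
Letting $n\to\infty$ and then $t\to0$, we get $\rho(\bar v_n)\to0$. This completes the proof of (2).

Finally, let $p$ be a solution. By (1.7) and (2.10),
$$\frac1n\sum_{k<n}\langle\psi(v_k)-\psi(p),v_k-p\rangle\le\varepsilon_n.$$
If $\psi$ is uniformly monotone, (1.4) gives $\frac1n\sum_{k<n}\|v_k-p\|\to0$, which proves (3). □

Explicit steps therefore recover both the implicit resolvent and the Bregman projection onto the solution set.

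**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, fix $z\in X$. For each integer $s\ge1$, run (2.8) with $\psi$ replaced by $\psi+s^{-1}(\nabla g-\nabla g(z))$.*

1. *For $s=1$, the sequence $\{\bar v_n\}$ converges strongly to $\mathrm{Res}^g_{f,\varphi,\psi}(z)$.*
2. *For every $s$, there is an index $k$ with $\|\psi(u_k)-\psi(v_k)\|+\|\nabla g(u_k)-\nabla g(v_k)\|\le s^{-2}$. If $w_s$ is the first such $v_k$, then $w_s\to P^g_{\mathcal F}(z)$ strongly, where $\mathcal F=GMEP(f,\varphi,\psi)$.*

*Proof.* The modified operator is uniformly continuous and uniformly monotone. For $s=1$, the solution of the modified problem is $\mathrm{Res}^g_{f,\varphi,\psi}(z)$ by definition. So (1) follows from Theorem 2.3(3).

Theorem 2.3(1) shows that $w_s$ exists. By (1.6) for the modified operator,
$$F(w_s,x)+s^{-1}\langle\nabla g(w_s)-\nabla g(z),x-w_s\rangle\ge-Ds^{-2}\quad\text{for all }x\in\Omega.$$
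Hence $\limsup_sF(x,w_s)\le0$, and all weak cluster points of $\{w_s\}$ lie in $\mathcal F$. Take $x=p=P^g_{\mathcal F}(z)$ and use $F(w_s,p)\le0$. Then
$$\langle\nabla g(w_s)-\nabla g(p),w_s-p\rangle\le D/s+\langle\nabla g(z)-\nabla g(p),w_s-p\rangle.$$
The upper limit of the right side is at most zero, so $w_s\to p$. □

In Hilbert spaces, an anchor in the manner of Halpern (1967) makes the iterates themselves converge, and $\Omega$ may be unbounded. The iteration below calls the unmodified map $R_\psi$ once per step. Its coefficients do not depend on the problem.

**Theorem 2.5.** *Let $X$ be a Hilbert space and $g=\frac12\|\cdot\|^2$. Let $\psi$ be monotone and Lipschitz, with an arbitrary constant $L$, and suppose that $GMEP(f,\varphi,\psi)\ne\varnothing$. Put $\theta_n=(\log\log(n+16))^{-1/2}$. For every $u_0\in\Omega$, the sequence*
$$u_n=\theta_nu_0+\frac{1-\theta_n}{H_n}\sum_{m=1}^n\frac{R_\psi u_{n-m}}m,\qquad n\ge1, \tag{2.11}$$
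*converges strongly to a point of $GMEP(f,\varphi,\psi)$.*

*Proof.* After a translation, $u_0=0\in\Omega$. Write $v_k=R_\psi u_k$. For $0<\theta<1$, define
$$\psi_\theta(y)=\psi((1-\theta)y)+\theta y,\qquad y\in\Omega.$$
This operator is $\theta$-strongly monotone and $(L+1)$-Lipschitz. Formula (1.2) shows that
$$R_{\psi_\theta}y=R_\psi((1-\theta)y). \tag{2.12}$$
Let $F_\theta$ be the bifunction (1.1) for $\psi_\theta$. By Lemma 1.1(3), it has a unique equilibrium point $p_\theta$.

**Step 1.** *The family $\{p_\theta\}$ is bounded and converges strongly to a solution $\bar p$ as $\theta\to0$.*

This is an analogue of the theorem of Browder (1967) for nonexpansive maps. Let $p_0$ be any solution, and put $b_\theta=\psi((1-\theta)p_\theta)$ for $0\le\theta<1$. Adding the equilibrium inequalities for two parameters $\theta$ and $\tau$ gives
$$\langle b_\theta-b_\tau+\theta p_\theta-\tau p_\tau,\ p_\theta-p_\tau\rangle\le0.$$
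The monotonicity of $\psi$ gives
$$\langle b_\theta-b_\tau,p_\theta-p_\tau\rangle\ge\langle b_\theta-b_\tau,\theta p_\theta-\tau p_\tau\rangle. \tag{2.13}$$
Consequently,
$$\langle\theta p_\theta-\tau p_\tau,\ p_\theta+b_\theta-p_\tau-b_\tau\rangle\le0. \tag{2.14}$$
Taking $\tau=0$ and using $\langle b_\theta-\psi(0),p_\theta\rangle\ge0$, we get $\|p_\theta\|\le\|p_0+b_0-\psi(0)\|$ for $\theta>0$. So $\{p_\theta\}$ and $\{b_\theta\}$ are bounded.

Let $\tau_i\downarrow0$. Pass to a subsequence along which $p_{\tau_i}\rightharpoonup\bar p$, $b_{\tau_i}\rightharpoonup\bar b$ and $\langle b_{\tau_i},p_{\tau_i}\rangle\to\xi$. An iterated limit in (2.13) gives $\xi\ge\langle\bar b,\bar p\rangle$. From (2.14),
$$\langle p_\theta,\ p_\theta+b_\theta-\bar p-\bar b\rangle\le0\quad\text{for }0<\theta<1. \tag{2.15}$$
With $\theta=\tau_i$, this yields $\limsup_i\|p_{\tau_i}\|^2\le\|\bar p\|^2$. Hence $p_{\tau_i}\to\bar p$ strongly and $\bar b=\psi(\bar p)$. Passing to the limit in $F_{\tau_i}(x,p_{\tau_i})\le0$ shows that $\bar p$ is a solution.

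If $\bar p'$ is another such limit, apply (2.15) to each limit along the subsequence defining the other, and add. This gives
$$\|\bar p-\bar p'\|^2+\langle\psi(\bar p)-\psi(\bar p'),\bar p-\bar p'\rangle\le0,$$
so $\bar p'=\bar p$.

**Step 2.** *Use the notation of the proof of Theorem 2.1 with harmonic weights. Let $y$ be $\Omega$-valued, and let $v=R_{\psi_\theta}y$ at every index. Put $p=p_\theta$ and $x=p+tQ(v-p)$, where $0<t\le1$. Then*
$$\|v-p\|_2\le\frac{(L+3)^2}{\theta}\|x-y\|_2. \tag{2.16}$$

Apply (2.3) to the function $(1-t)p+tv$. Since $F_\theta(x,p)\le0$, convexity gives $\mathbb EF_\theta(x,v)\ge0$. On the other hand, (1.5) implies that, at every index,
$$F_\theta(x,v)\le(L+2)\|x-y\|\,\|x-v\|-\|x-v\|^2.$$
Thus $\|x-v\|_2\le(L+2)\|x-y\|_2$, and therefore $\|y-v\|_2\le(L+3)\|x-y\|_2$. By (1.6) and (1.7), $\theta\|v-p\|\le(L+2)\|y-v\|$ at every index. These bounds give (2.16).

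**Step 3.** *There are numbers $\varepsilon_n\to0$ such that, for all large $n$,*
$$\|v_n-p_{\theta_n}\|\le\varepsilon_nB_n,\quad\text{where }B_n=\|p_{\theta_n}\|+\max_{k\le n}\|v_k-p_{\theta_n}\|. \tag{2.17}$$

Fix a large $n$, and write $\theta=\theta_n$, $p=p_\theta$ and $w_k=v_k-p$. Choose $J$ with $2^J\le n/2<2^{J+1}$. For $0\le j\le J$, put
$$W_j=\{n-2^j+1,\dots,n\},\qquad e_j=\Big(2^{-j}\sum_{k\in W_j}\|w_k\|^2\Big)^{1/2},\qquad T_j=B_n+\sum_{i=j}^Je_i.$$
For $k\in W_J$, let $y_k=u_k/(1-\theta)$. This point lies in $\Omega$, because $\theta_k\ge\theta$ and $0\in\Omega$. By (2.12), $v_k=R_{\psi_\theta}y_k$.

For $n/2\le k\le n$, both $(1-\theta_k)/(1-\theta)$ and $H_k/H_n$ equal $1+O(1/H_n)$. Moreover, if $k\in W_{J-1}$, $l<k$ and $l\notin W_J$, then $k-l>n/8$. Therefore
$$y_k-p=\frac1{H_n}\sum_{l\in W_J,\ l<k}\frac{w_l}{k-l}+O\Big(\frac{B_n}{H_n}\Big),\qquad k\in W_{J-1}, \tag{2.18}$$
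with an absolute implied constant.

Fix $j<J$, and identify $W_j$ with $\{0,\dots,N-1\}$, where $N=2^j$. Put $t=H_N/H_n$ and $x=p+tQw$ on $W_j$. We split the main term of (2.18) according to the position of $l$ and estimate each part in the norm $\|\cdot\|_2$ of $W_j$.

- The indices $l\in W_j$ contribute $tKw$. By (2.7), this differs from $tQw$ by at most $1152\,e_j/H_n$.
- The indices $l\in W_{j+1}\setminus W_j$ contribute at most $\pi\sqrt2\,e_{j+1}/H_n$, by Lemma 1.4.
- For $i\ge j+2$, the indices $l\in W_i\setminus W_{i-1}$ satisfy $k-l>2^{i-2}$, so they contribute at most $4e_i/H_n$.

Hence $\|x-y\|_2=O(T_j/H_n)$. By (2.16), there is $\kappa$, depending only on $L$, such that
$$e_j\le\delta T_j\quad(0\le j<J),\qquad\text{where }\delta=\frac{\kappa}{\theta_nH_n}.$$
For large $n$ we have $\delta\le1/2$, and so $T_j\le T_{j+1}/(1-\delta)\le\exp(2\delta)T_{j+1}$. Since $T_J\le2B_n$ and $J\le2H_n$,
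$$\|v_n-p\|=e_0\le\frac{2\kappa\exp(4\kappa/\theta_n)}{\theta_nH_n}\,B_n.$$
The coefficient tends to zero because $1/\theta_n=o(\log H_n)$. This proves (2.17).

**Step 4.** *The sequence $\{u_n\}$ converges strongly to $\bar p$.*

By Step 1 and (2.17), there is a constant $c$ such that $\|v_n\|\le c+\frac12\max_{k\le n}\|v_k\|$ for all large $n$. Thus $\{v_n\}$ and $\{B_n\}$ are bounded, and (2.17) gives $v_n\to\bar p$. In (2.11), the weight of each fixed $v_l$ tends to zero, and so does $\theta_n$. Hence $u_n\to\bar p$. □

We next examine the weights, the rate and the space in Theorem 2.1. In each example, $F$ is a bounded skew-symmetric bilinear form and $\Omega$ lies in the unit ball. Thus $F$ comes from a linear monotone operator. Whenever $\rho_k=-F(u_k,v_k)\ge0$, condition (2.1) holds with $\omega(t)=\|F\|t$.

**Theorem 2.6.**

1. *If $\eta_n\not\to0$, there are such a form on $\ell_2$ and a sequence $\{v_k\}$ with $\rho_k\ge0$ and $\limsup_n\frac1n\sum_{k<n}\rho_k>0$. So the mean descent is forced to vanish in all superreflexive spaces if and only if $\eta_n\to0$.*
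2. *In the reflexive space $\big(\bigoplus_{r\ge0}\ell_1^{2^r}\big)_{\ell_2}$, the same failure occurs for every weight sequence.*
3. *For every $n\ge1$, there are a Euclidean space, a compact convex subset $\Omega$ of its unit ball, a skew form $F$ with $\|F\|\le1$, and points $u_0,v_0,\dots,v_{n-1}\in\Omega$ with the following property. For each $k<n$ and each $u\in\operatorname{conv}\{u_0,v_0,\dots,v_{k-1}\}$, the point $v_k$ minimizes $F(u,\cdot)$ on $\Omega$, and*
$$-F(u,v_k)\ge\frac{\pi}{2\log(n+1)+4}.$$
*Thus no averaging rule, adaptive or not, improves the order $1/\log n$ that (2.2) gives for harmonic weights and linear $\omega$ in Hilbert spaces.*

*Proof.* (1) Let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$, let $\Omega$ be the unit ball, and put
$$F(x,y)=\sum_{b\ge0}(x_{b+1}y_b-x_by_{b+1}).$$
We shall partition the nonnegative integers into consecutive intervals $I_0,I_1,\dots$. Take $u_0=0$ and $v_k=e_b$ for $k\in I_b$. Then $\rho_k=0$ on $I_0$. For $k\in I_b$ with $b\ge1$, the number $\rho_k$ is the total weight that $u_k$ gives to $I_{b-1}$.

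Choose $c>0$ with $\eta_n\ge c$ infinitely often, and suppose that $[0,n_0)$ has been partitioned. Pick $n>n_0$ and $m\le n$ with $ma_m\ge cA_n$. Put $l=\lceil m/2\rceil$, and append $1+\lceil n/l\rceil$ intervals of length $l$. They lie in $[0,4n)$. If $k$ belongs to any of them except the first, the preceding interval consists of $l$ indices at distance at most $2l-1\le m$ from $k$. Hence
$$\rho_k\ge\frac{la_m}{A_{4n}}\ge\frac c8.$$
There are at least $n$ such indices, so the average of $\rho_k$ over $[0,4n)$ is at least $c/32$. Repeating the construction proves the first assertion. Theorem 2.1 gives the converse.

(2) Number the unit vectors so that the $r$-th summand contains the $e_k$ with $2^r-1\le k<2^{r+1}-1$. Put $F(e_j,e_k)=\operatorname{sgn}(j-k)$ if both vectors lie in the same summand, and $F(e_j,e_k)=0$ otherwise. This defines a skew form of norm at most one. Let $\Omega$ be the unit ball, $u_0=0$ and $v_k=e_k$. For $r\ge1$ and $k=2^r-1+t$ with $0\le t<2^r$,
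$$\rho_k=A_t/A_k\ge t/k.$$
This is at least $1/4$ when $t\ge2^{r-1}$. So the average over $[0,2^{r+1})$ is at least $1/16$.

(3) Put $N=n+1$. For $0\le l<N$, let
$$t_l=\frac{(2l+1)\pi}N,\qquad c_l=\frac{\cot(t_l/2)}N,\qquad\Lambda=\sum_l|c_l|.$$
For $m\ge1$, we have $\cot(t/2)\sin mt=1+2\sum_{r=1}^{m-1}\cos rt+\cos mt$. Also $\sum_l\cos rt_l=0$ for $0<r<N$. Hence
$$\sum_lc_l\sin mt_l=\operatorname{sgn}m\quad\text{for }|m|<N.$$
By symmetry and the bound $\cot(t/2)\le2/t$ on $(0,\pi]$,
$$\Lambda\le\frac4\pi\sum_{2l+1<N}\frac1{2l+1}\le\frac{2\log N+4}{\pi}.$$
In $\mathbb C^N$ with its real inner product, define
$$x_k=\Big(\sqrt{|c_l|/\Lambda}\ \mathrm e^{\mathrm ikt_l}\Big)_l,\qquad F(x,y)=\big\langle\operatorname{diag}(-\mathrm i\operatorname{sgn}c_l)\,x,\ y\big\rangle.$$
Then $\|x_k\|=1$, $\|F\|\le1$ and $F(x_j,x_k)=\operatorname{sgn}(j-k)/\Lambda$ for $0\le j,k\le n$. Take $\Omega=\operatorname{conv}\{x_0,\dots,x_n\}$, $u_0=x_0$ and $v_k=x_{k+1}$. For $u$ as in the statement, $F(u,v_k)=-1/\Lambda$, which is the minimum of $F$ on $\Omega\times\Omega$. □

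**Remark 2.7.** (1) For skew forms, harmonic weights also attain the constant in Theorem 2.6(3) asymptotically. In a Hilbert space, let $\|F\|\le1$ and $\|v_k\|\le1$. By Lemma 1.4,
$$-\sum_{k=1}^{n-1}H_kF(u_k,v_k)=\frac12\sum_{j,k<n,\ j\ne k}\frac{F(v_k,v_j)}{k-j}\le\frac{\pi n}2.$$
Since $\sum_{k=1}^{n-1}H_k=n(H_n-1)$, for $n\ge2$ some $k<n$ satisfies $-F(u_k,v_k)\le\pi/(2H_n-2)$.

(2) Theorem 2.6 concerns arbitrary descent steps. It does not exclude faster rates for a particular map. When the step size can be adjusted and $\psi$ can be evaluated separately, methods such as that of Tseng (2000) have much better guarantees.

(3) Hieu (2021) allows unbounded $\Omega$, merely continuous $\psi$ and an additional fixed point constraint, but needs the exact implicit resolvent. Our results use only explicit steps, under the stated continuity assumptions, and do not include a fixed point constraint. We do not claim that the limit in Theorem 2.5 is the solution nearest to $u_0$.

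We close with a problem on which relaxation fails and harmonic averaging succeeds.

**Example 2.8.** Let $X=\Omega=\mathbb C$ with its real inner product, and let
$$g(u)=\tfrac12|u|^2,\qquad\varphi=0,\qquad f(u,v)=\langle-\mathrm iu,v-u\rangle,\qquad\psi(u)=(1+4\mathrm i)u.$$
Conditions (C1)–(C4) hold, $\psi$ is Lipschitz and strongly monotone, and the only solution is $0$. Inequality (1.2) becomes $(1-\mathrm i)v+4\mathrm iu=0$, so
$$R_\psi u=(2-2\mathrm i)u.$$
This map is not quasi-nonexpansive. A relaxed step $u\mapsto(1-t)u+tR_\psi u$ multiplies $|u|$ by $|1+t-2\mathrm it|$, which is at least one for every $t\ge0$. Hence no sequence of nonnegative relaxation parameters gives convergence to the solution from $u_0\ne0$. By Theorem 2.5, the iteration (2.11) converges to $0$ from every starting point.

## 3. Conclusion

On bounded sets in superreflexive spaces, harmonic averaging makes every sufficient descent rule for a uniformly continuous monotone operator drive the mean gap to zero. The underlying estimate forces the mean descent to vanish exactly for the nonincreasing weights with $\eta_n\to0$. It fails in some reflexive spaces, and its logarithmic rate for Lipschitz operators in Hilbert spaces is optimal. As a consequence, the explicit mixed resolvent solves generalized mixed equilibrium problems without a step-size condition. It does so in mean in the bounded Bregman setting of Theorem 2.3, and with strong convergence of the anchored iterates for solvable Lipschitz problems in Hilbert spaces.
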